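\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bits}{\{0,1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Maximally Robust Watermarks from\\ Sparse Noisy Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christ, Golowich, Gunn, Moitra and Wichs (arXiv:2512.08918) gave the first undetectable
watermark that survives a constant rate of changes made by an attacker who knows the secret key.
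Its security rests on a conjecture introduced for that purpose. For substitution attacks we
obtain this guarantee from a standard assumption of learning theory, the hardness of learning
sparse parities with noise, which in turn follows from the hardness of learning juntas. We
construct (i) a pseudorandom watermark on $n$ bits that survives \emph{every} pattern of
$(1/2-o(1))n$ flips, and (ii) constant-rate pseudorandom codes that correct \emph{every} pattern
of $pn$ flips, for any $p<1/4$. Both radii are optimal. We deduce (iii) undetectable watermarks
for language models with the same kind of robustness. The main step is to show that a secret
permutation of the coordinates can hide a product of short blocks whose entropy rate tends to zero.
\end{abstract}

\section{Introduction}
Background on the watermarking of generative models can be found in \cite{CGZ,CG}. This paper is
about one question. Under a standard hardness assumption, can a watermark be invisible to everyone
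who lacks the key, and still resist removal by someone who has it? The question arises whenever
the detector is handed to a party that is not fully trusted, or the key leaks.

The basic case is a model that outputs $n$ uniform bits. A \emph{watermark} for this model, also
called a zero-bit \emph{pseudorandom code} \cite{CG}, consists of $\poly(n)$-time algorithms that
draw a key $K$, sample from a distribution $\cD_K$ on $\bits^n$, and decide membership in a set
$A_K$ of flagged strings. It has to be \emph{undetectable}: polynomial-size circuits have negligible
(that is, $n^{-\omega(1)}$) advantage in telling samples of $\cD_K$, all with the same unknown key,
from uniform strings. It also has to be \emph{sound}:
\begin{equation}\label{eq:sound}
\max_{y\in\bits^n}\ \PP_K(y\in A_K)\le n^{-\omega(1)}\,.
\end{equation}
We call it \emph{$\eps$-robust} if
\begin{equation}\label{eq:robust}
B(x,\eps n)\subseteq A_K\quad\text{for every key $K$ and every } x\in\mathrm{supp}(\cD_K)\,,
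\end{equation}
where $B$ denotes a Hamming ball. A ball of radius $n/2$ covers at least half of the cube, so
\eqref{eq:sound} forces $\eps<1/2$. We say that the watermark is \emph{maximally robust} if
$\eps=1/2-o(1)$.

Earlier work on a constant fraction of flips deals with three attackers of increasing strength.
\begin{enumerate}
\item The attacker sees one watermarked string. Christ and Gunn \cite{CG} handle this case under
subexponential hardness of learning parity with noise (LPN). See \cite{GM,GG} for other assumptions.
\item The attacker is efficient and can query both the generator and the detector. Alrabiah et
al.\ \cite{AACDG} handle this case, again under a subexponential LPN assumption.
\item The attacker knows the key and has unbounded time. This is what \eqref{eq:robust} addresses.
\end{enumerate}
The constructions for cases 1 and 2 look for sparse secret relations among the bits, and a key
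holder can spoil those relations cheaply. Christ, Golowich, Gunn, Moitra and Wichs \cite{CGGMW}
(CGGMW below) singled out case 3 as one of three basic properties that pseudorandom codes lacked,
and noted that it was open even for substitutions. They achieved it under their new \emph{permuted
codes conjecture}, which asserts that noisy, secretly permuted words of any linear code with
polynomial dual distance are pseudorandom, and which they derive from the permuted puzzles conjecture.
For substitutions, this amounts to assuming that the scheme itself is undetectable. To our knowledge
no construction from a standard assumption was known.

We give one from the following assumption. In the \emph{$(m,s,\eta)$-parity problem} one receives
independent examples $(x,\sum_{j\in S}x_j+e \bmod 2)$, with $x$ uniform in $\bits^m$ and
$e\sim\Ber(\eta)$ independent of $x$. A solver must output $S$ with probability at least $2/3$, for every
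$S\subseteq[m]$ of size $s$.

\begin{assumption}\label{ass}
For every $c$ there are an integer $s$ and a noise rate $\eta<1/2$ such that, for all large $m$, no
randomized circuit of size $m^c$ solves the $(m,s,\eta)$-parity problem.
\end{assumption}

In other words, the exponent of the problem is unbounded. In the best known algorithms it is linear in
$s$ \cite{Val}. Feldman et al.\ \cite{FGKP} reduce learning $s$-juntas under the uniform distribution
to learning parities of at most $s$ variables with noise rate at most $1/2-2^{-s}$, at the cost of a factor
$2^{O(s)}\poly(m)$. So Assumption \ref{ass} also follows from the corresponding conjecture for juntas
(see \cite{MOS}). Some concrete assumption is to be expected, since even case 1 has no black-box solution
from generic cryptographic primitives \cite{GGW,DMR}.

Our main result is that Assumption \ref{ass} yields a \emph{maximally robust} watermark. It also yields
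pseudorandom codes that carry messages and correct worst-case errors at every rate below the Zyablov
bound, the classical bound for concatenated codes with no secrecy requirement. These are feasibility
results: the security is only slightly superpolynomial, and the $o(1)$ terms decay extremely slowly.
Under their conjecture CGGMW also handle insertions and deletions and have plausibly subexponential
security, and we obtain neither. We do not know whether Assumption \ref{ass} can be replaced by LPN.

Section \ref{sec:warmup} is a warm-up that reduces the problem to hiding a source of low entropy.
Section \ref{sec:main} constructs such a source, and Section \ref{sec:more} treats messages and language
models. Throughout, logarithms are in base $2$, $H$ is Shannon entropy, $h$ is the binary entropy function,
$d$ is Hamming distance, bits are added modulo $2$, and $n$ is large.

\section{Robustness from low entropy}\label{sec:warmup}
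A set of $2^{o(n)}$ strings is at distance $(1/2-o(1))n$ from almost all of the cube. Bubeck et al.\
\cite{BLPR} used a volume argument of this kind to separate the range of a pseudorandom generator robustly
from the uniform distribution. As Degwekar et al.\ \cite{DNV} point out, a trapdoor for the generator need not
make that robust separation efficient. It is efficient if the set is a product of short blocks, and
the trapdoor says where the blocks are.

A \emph{mask} specifies, for each large $n$, integers $2\le k\le t\le\log n$ and a distribution $\mu$ on
$\bits^t$ with dyadic probabilities, all computable in time $\poly(n)$, such that
\[
k\to\infty\qquad\text{and}\qquad H(\mu)\le t/k^2\,.
\]
Let $g=\lfloor (n-\sqrt n)/t\rfloor$, and let $X\in\bits^n$ consist of $g$ independent samples of $\mu$
followed by $n-gt$ uniform bits. Consider the oracle that draws a uniform permutation $\pi$ of the $n$
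coordinates once, and then answers each query $w\in\bits^n$ by
\begin{equation}\label{eq:oracle}
\pi(X+w)\,,\qquad\text{with a fresh copy of $X$.}
\end{equation}
Let $\cU$ be the oracle that answers every query by a fresh uniform string of the appropriate length. We write
$\cO\approx\cO'$ if polynomial-size circuits making adaptive queries have negligible advantage in distinguishing
the two oracles. The mask is \emph{hidden} if the oracle \eqref{eq:oracle} is $\approx\cU$. The use of a secret
permutation follows the heuristic construction in \cite{CG} and the CGGMW conjecture.

\begin{lemma}\label{lem:volume}
A hidden mask gives an undetectable, sound and $(1/2-4/\sqrt k)$-robust watermark.
\end{lemma}

\begin{proof}
Let
\[
C=\{x:\mu(x)\ge 2^{-t/k}\}\,,\qquad \cC=C^g\times\bits^{n-gt}\,.
\]
Then $|C|\le2^{t/k}$ and $|\cC|\le 2^{2n/k}$. Markov's inequality applied to $\log(1/\mu(x))$ gives
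$\mu(C)\ge1-1/k$. By Hoeffding's inequality, at most $2g/k$ blocks of $X$ lie outside $C$, except with the
negligible probability $e^{-2g/k^2}$. Let $\tilde X=X$ if $d(X,\cC)\le 2n/k$, and let $\tilde X$ be a fixed
element of $\cC$ otherwise. Thus $\PP(\tilde X\ne X)$ is negligible, and $d(\tilde X,\cC)\le2n/k$ always.

The key is $K=(\pi,z)$ with $z$ uniform in $\bits^n$. Let $\cD_K$ be the law of $\pi(\tilde X+z)$, and let
\[
A_K=\bigl\{y:\ d(\pi^{-1}(y)+z,\ \cC)\le(1/2-2/\sqrt k)\,n\bigr\}\,.
\]
The distance to $\cC$ is a sum over blocks, and each term is found by trying at most $2^t\le n$ strings.
Undetectability follows by querying \eqref{eq:oracle} repeatedly at $w=z$. Robustness follows from the triangle
inequality. Finally, for fixed $y$ the string $\pi^{-1}(y)+z$ is uniform, so Hoeffding's inequality and a union
bound give $\PP_K(y\in A_K)\le 2^{2n/k}e^{-8n/k}\le e^{-n/\log n}$.
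\end{proof}

\section{Hidden masks and sparse parities}\label{sec:main}
In view of Lemma \ref{lem:volume}, it remains to prove the following.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there is a hidden mask.
\end{theorem}

The assumption lets us hide a block of $k$ bits with a biased parity. This removes less than one bit of entropy
in $k$, and one flip per block undoes it. However, the assumption allows many examples with the same secret. So
we can take $k$ blocks of any kind and bias the parity of \emph{each} of the random bits used to sample them, all
with a single secret choice of $k$ blocks. The result is a larger block, to which we can do the same thing again.
If the parities had no noise, $L$ rounds would give the $L$-fold product \cite{Elias54} of the parity code, whose
rate $(1-1/k)^L$ tends to zero. Its relative distance tends to zero as well, but Lemma \ref{lem:volume} does not
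need distance. Building generators from hard learning problems goes back to \cite{BFKL}, and composing a generator
with itself is classical. What matters here is that the composition keeps the blocks short, and that it can be made
to work with noise rate close to $1/2$.

Here is the construction. Fix $k\ge2$ and let $\eta_k=(1-2^{-k})/2$. A \emph{sampler} for a distribution $\nu$ is
a representation $F(\tau,u)\sim\nu$, where $u$ is uniform in $\bits^r$ and $\tau$ is an independent, finitely
supported random variable with dyadic probabilities. The corresponding \emph{lift} of $\nu$ is the law of
\[
\bigl(F(\tau_1,u_1),\dots,F(\tau_k,u_k)\bigr)\,,\qquad u_k=u_1+\dots+u_{k-1}+e\,.
\]
Here the $\tau_i$ are copies of $\tau$, the strings $u_1,\dots,u_{k-1}$ are uniform,
$e\sim\Ber(\eta_k)^{\otimes r}$, and all of these are independent. Any $k-1$ of the strings $u_1,\dots,u_k$ are
independent and uniform. We allow $r=0$, in which case the lift is $\nu^{\otimes k}$. A \emph{$k$-tower} is a
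sequence $\mu_0,\dots,\mu_L$, given with its samplers, in which $\mu_0$ is a uniform bit and each $\mu_l$ is a lift
of $\mu_{l-1}$. Thus $\mu_l$ is a distribution on $k^l$ bits with dyadic probabilities.

We first show that towers reach low entropy, and then that every short tower is hidden.

\begin{lemma}\label{lem:entropy}
There is an algorithm that, given $k\ge2$, outputs a $k$-tower with $H(\mu_L)\le k^L/k^2$.
\end{lemma}

\begin{proof}
Let $\kappa=1-h(\eta_k)>0$. Suppose that a tower ends with a distribution $\mu$ on $t$ bits, and that $H(\mu)>0$.
We extend it so that the entropy per bit is multiplied by at most $1-\kappa/(4k)$. Finitely many such extensions
prove the lemma.

Let $b$ be a large power of $k$. Lifts with $r=0$ take us from $\mu$ to $\nu=\mu^{\otimes b}$. We build a sampler
for $\nu$ as in Elias's method for extracting unbiased bits \cite{Elias72}. The value $\nu(x)$ depends only on how
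many times each $t$-bit string occurs among the $b$ parts of $x$, so $\nu$ takes at most $(b+1)^{2^t}$ values. Split
each level set in the support of $\nu$, according to the binary expansion of its cardinality, into at most $bt+1$
\emph{cells} whose sizes are powers of two. Let $\tau$ be the cell containing a sample of $\nu$, and let
$r(\tau)=\log|\tau|$. For $u\in\bits^{bt}$, let $F(\tau,u)$ be the element of $\tau$ indexed by the first $r(\tau)$
bits of $u$. Since $\nu$ is constant on cells, this is a sampler for $\nu$, and
\[
bH(\mu)=H(\nu)=H(\tau)+\EE\,r(\tau)\,.
\]

The cells with $r(\tau)<bH(\mu)/2$ contain at most $(b+1)^{2^t}(bt+1)2^{bH(\mu)/2}$ points in total. By the law of
large numbers, a sample $x$ of $\nu$ satisfies $\nu(x)\le2^{-3bH(\mu)/4}$ with probability tending to $1$ as
$b\to\infty$. Hence the total mass of these cells tends to $0$. Choose $b$ for which it is at most $1/(2k)$. By a union
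bound, $\rho=\min_{i\le k}r(\tau_i)$ then satisfies $\EE\rho\ge bH(\mu)/4$.

Let $\mu'$ be the lift of $\nu$ by this sampler. A sample of $\mu'$ determines, and is determined by, the cells
$\tau_1,\dots,\tau_k$ together with the first $r(\tau_i)$ bits of each $u_i$. Condition on the cells. Different bit
positions are independent. At each of the first $\rho$ positions all $k$ bits are used, and they have joint entropy
$k-\kappa$. At each later position at most $k-1$ bits are used, and they are uniform. Therefore
\[
H(\mu')=kH(\tau)+k\,\EE\,r(\tau)-\kappa\,\EE\rho\le\Bigl(1-\frac{\kappa}{4k}\Bigr)\,kb\,H(\mu)\,.
\]
Since $\mu'$ has length $kbt$, this is the required decrease. The search for $b$ and the stopping rule only compare
rational linear combinations of logarithms of rationals, so they can be carried out exactly.
\end{proof}

We can now define the mask. Given $n$, run this algorithm on $k=2,3,\dots$ for $\lfloor\log n\rfloor$ steps in total,
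writing all distributions and samplers as tables and $k^L$ in unary. Keep the last completed tower, and set $t=k^L$ and
$\mu=\mu_L$. Then $k\to\infty$, $L\ge1$, $k\le t\le\log n$, and all tables have size at most $\log n$. So this is a mask.

To prove that it is hidden we need a decision form of the assumption. Let $m=\lceil n^{1/3}\rceil$. For
$\sigma\in[m]^k$, let $P_\sigma$ be the law of a binary $k\times m$ matrix $M$ for which
$\sum_iM_{i,\sigma_i}\sim\Ber(\eta_k)$, and which is uniform conditionally on this sum. The next lemma is a standard
search-to-decision reduction, combined with color coding \cite{AYZ}.

\begin{lemma}\label{lem:decision}
Under Assumption \ref{ass}, for every family of $\poly(n)$-size circuits $T$ that receive independent samples,
$\min_\sigma|\PP_{P_\sigma}(T=1)-\PP_{\mathrm{unif}}(T=1)|$ is negligible.
\end{lemma}

\begin{proof}
Otherwise there is $a\ge1$ such that, for infinitely many $n$, some circuit of size $n^a$ has advantage at least $n^{-a}$
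for all $\sigma$. Run it $n^{2a+1}$ times and compare its acceptance frequency with a hardwired approximation of
$\PP_{\mathrm{unif}}(T=1)$. This gives a test of size $n^{O(a)}$ that tells the uniform distribution from every
$P_\sigma$ with error $e^{-\Omega(n)}$.

Fix any $s$ and $\eta<1/2$. For large $n$ we have $k>s$ and $\eta_k\ge\eta$, and we solve the $(m,s,\eta)$-parity problem
as follows. Draw a uniform coloring $\chi:[m]\to[s]$. Turn each example $(x,y)$ into a matrix $M$ by setting
$M_{\chi(j),j}=x_j$ for all $j$, filling all other entries except $M_{k,1}$ with fresh uniform bits, and setting
\[
M_{k,1}=y+\sum_{i=s+1}^{k-1}M_{i,1}+e'\,.
\]
Here $e'$ is an independent bit that raises the total noise rate from $\eta$ to $\eta_k$. (Sampling it to precision
$2^{-n}$ suffices.) Suppose that $\chi$ is injective on $S$. Then $M\sim P_\sigma$, where $\sigma_i$ is the element of $S$
of color $i$ for $i\le s$, and $\sigma_i=1$ for $i>s$. If we further replace $M_{\chi(j),j}$ by a fresh bit, then $M$ becomes
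uniform when $j\in S$, and keeps the law $P_\sigma$ when $j\notin S$. So $m$ runs of the test find $S$.

The coloring is injective on $S$ with probability at least $s^{-s}$. We try $n$ colorings and output the candidate set that
best fits $n$ fresh examples. The set $S$ has error rate $\eta$ and every other set has error rate $1/2$, so we succeed with
probability $1-o(1)$. For large $n$ the circuit has size $n^{O(a)}\le m^c$, with $c$ independent of $s$ and $\eta$. This holds
for infinitely many $m$, which contradicts Assumption \ref{ass}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the complete $k$-ary tree of height $L$ with leaves $1,\dots,t$, and let $I_v\subseteq[t]$ be the interval of leaves
below a node $v$. Given $w\in\bits^t$ and a node $v$ of height $l$, a \emph{$v$-block} is a fresh sample of $\mu_l$ plus
$w|_{I_v}$. A \emph{layout} is a multiset $\Lambda$ of nodes with $\sum_{v\in\Lambda}|I_v|\le n$. Its oracle $\cO_\Lambda$ draws
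a uniform permutation once. On query $w\in\bits^t$ it concatenates independent $v$-blocks, one for each $v\in\Lambda$, and applies
the permutation. The order of concatenation is irrelevant, because the permutation is uniform. If $\Lambda$ contains only leaves,
then $\cO_\Lambda=\cU$.

We will chain polynomially many relations $\approx$. This is legitimate because distinguishers are non-uniform: for each $n$ we may
apply the argument to the link of the chain with the largest advantage.

\medskip\noindent\emph{Step 1: splitting a block.}
Suppose that $\Lambda$ contains an internal node $v$ and at least $m-1$ copies of each of its children $v_1,\dots,v_k$. Let
$\Lambda'$ be obtained by replacing one copy of $v$ with one copy of each child. We claim that
$\cO_\Lambda\approx\cO_{\Lambda'}$.

Let $l$ be the height of $v$, and let $F(\tau,u)$, with $u\in\bits^r$, be the sampler that lifts $\mu_{l-1}$ to $\mu_l$. Label $m$
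copies of $v_i$ in $\Lambda'$ by $(i,1),\dots,(i,m)$. Given a source of $k\times m$ matrices, we run $\cO_{\Lambda'}$ with one change.
On each query $w$ we take fresh matrices $M^1,\dots,M^r$ and independent copies $\tau_{ij}$ of $\tau$, and we let block $(i,j)$ be
\[
F\bigl(\tau_{ij},(M^1_{ij},\dots,M^r_{ij})\bigr)+w|_{I_{v_i}}\,.
\]
If the matrices are uniform, this is exactly $\cO_{\Lambda'}$. Suppose that they have law $P_\sigma$. By the definition of a lift, the
blocks $(1,\sigma_1),\dots,(k,\sigma_k)$ together form a $v$-block. All other blocks have their usual laws, and are independent of it
and of each other. The location of the $v$-block is the same in every query, and the uniform permutation absorbs it. So the simulation
is exactly $\cO_\Lambda$, for every $\sigma$. A distinguisher for the two oracles therefore gives a circuit with the same advantage for
all $\sigma$, and the claim follows from Lemma \ref{lem:decision}.

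\medskip\noindent\emph{Step 2: one block among uniform bits.}
Let $\Lambda_0$ consist of $m$ copies of every node other than the root. Its total length is $mLt\le\sqrt n$. Let $\Lambda_1$ be
$\Lambda_0$ together with one copy of the root. In either layout, split the internal nodes one at a time, always choosing one of
maximal height, until only leaves remain. When a node is split, no node of smaller height has been split yet, so each of its children
has at least $m$ copies and Step 1 applies. Each split increases the number of blocks, so there are at most $n$ splits. Hence
\[
\cO_{\Lambda_0}\approx\cU\qquad\text{and}\qquad\cO_{\Lambda_1}\approx\cU\,.
\]
Let $\Lambda_*$ consist of the root and $mLt$ leaves. Given an oracle with answers of length $mLt$, we can forward each query to it,
append a root block of our own, and apply a uniform permutation drawn once. This turns $\cO_{\Lambda_0}$ into $\cO_{\Lambda_1}$, and it
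turns $\cU$ into $\cO_{\Lambda_*}$. Therefore $\cO_{\Lambda_*}\approx\cO_{\Lambda_1}\approx\cU$.

\medskip\noindent\emph{Step 3: all blocks.}
For $0\le j\le g$, let $\cO_j$ be the oracle \eqref{eq:oracle} in which only the first $j$ blocks of $X$ are drawn from $\mu$ and all
other bits are uniform. Then $\cO_0=\cU$, and $\cO_g$ is \eqref{eq:oracle}. Fix $j\ge1$ and an oracle with answers of length $t+mLt$.
On query $w\in\bits^n$, generate the first $j-1$ blocks of $X+w$ directly, and append the answer of the given oracle on the $j$-th block
of $w$. Pad with uniform bits to length $n$, which is possible because $jt+mLt\le n$, and apply a uniform permutation drawn once. This turns
$\cU$ into $\cO_{j-1}$ and $\cO_{\Lambda_*}$ into $\cO_j$. By Step 2 we have $\cO_{j-1}\approx\cO_j$, and so $\cO_g\approx\cU$.
\end{proof}

Together, Theorem \ref{thm:main} and Lemma \ref{lem:volume} give a watermark $(\cD_K,A_K)$ with the following properties.
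\begin{enumerate}
\item[a.] Key generation, sampling and detection are uniform polynomial-time algorithms.
\item[b.] Any fixed string is flagged with probability at most $e^{-n/\log n}$.
\item[c.] For every key, every string within distance $(1/2-o(1))n$ of a watermarked string is flagged.
\item[d.] Under Assumption \ref{ass}, the watermark is undetectable.
\end{enumerate}
Only property d depends on the assumption.

\section{Messages and language models}\label{sec:more}
So far we have queried \eqref{eq:oracle} at a single point. Since arbitrary shifts are allowed, the mask can also hide the words of an
error-correcting code. Its entropy is so low that a concatenated code absorbs it at no asymptotic cost. The proof below is the classical
one of Zyablov \cite{Zya}, with Forney's decoder \cite{For}, applied to sets in place of inner codewords.

\begin{theorem}\label{thm:messages}
Fix rationals $0<2p<\delta<1/2$ and $0<R<(1-h(\delta))(1-2p/\delta)$. Under Assumption \ref{ass} there is a keyed randomized encoding
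of $\lfloor Rn\rfloor$-bit messages into $n$ bits, with polynomial-time key generation, encoding and decoding, such that:
\begin{enumerate}
\item[(i)] For a random key, the encoding oracle is $\approx\cU$.
\item[(ii)] For every key, every string within distance $pn$ of an encoding of a message is decoded to that message.
\item[(iii)] Any fixed string is rejected, except with probability $2^{-\Omega(n)}$ over the key.
\end{enumerate}
\end{theorem}

The rate can be made to approach $1$ as $p\to0$, and it is positive for every $p<1/4$. By the Plotkin bound, no binary code of positive
rate satisfies (ii) with $p\ge1/4$.

\begin{proof}
Choose positive rationals $R_1<1-h(\delta)$ and $R_2<1-2p/\delta$ with $R_1R_2>R$. Let $\ell=O(\log n)$ be the least multiple of $t$ for
which $q=2^{\lfloor R_1\ell\rfloor}\ge n$. With $C,\cC,\tilde X,\pi,z$ as in Lemma \ref{lem:volume}, let $D=C^{\ell/t}$, so that
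$|D|\le2^{\ell/k}$. Greedily pick strings $c_\beta\in\bits^\ell$, for $\beta\in\mathbb F_q$, such that the sets $c_\beta+D$ are at pairwise
distance more than $\delta\ell$. Each choice excludes at most $|D|^22^{h(\delta)\ell}\le2^{(h(\delta)+2/k)\ell}$ strings. So the process finds
$q$ strings, and it takes time $2^{O(\ell)}=\poly(n)$.

Take a Reed--Solomon code over $\mathbb F_q$ of length $n'=\lfloor gt/\ell\rfloor$ and dimension $\lceil R_2n'\rceil$. Its distance is at least
$(1-R_2)n'$, and it carries $(R_1R_2-o(1))n\ge Rn$ bits. For a message $a\in\bits^{\lfloor Rn\rfloor}$ with Reed--Solomon encoding
$(\beta_1,\dots,\beta_{n'})$, let $w(a)$ be $(c_{\beta_1},\dots,c_{\beta_{n'}})$ padded with zeros to length $n$. We encode $a$ as
$\pi(\tilde X+z+w(a))$. Property (i) follows from Theorem \ref{thm:main}.

Let $\cC'=D^{n'}\times\bits^{n-\ell n'}$, which contains $\cC$, and let $p'=p+2/k$. Since $\delta(1-R_2)>2p$, the sets $w(a)+\cC'$ are at pairwise
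distance at least
\begin{equation}\label{eq:distance}
\delta\ell(1-R_2)n'>2p'n\,.
\end{equation}
On input $y$, the decoder forms $y'=\pi^{-1}(y)+z$. It returns the unique $a$ with $d(y',w(a)+\cC')\le p'n$, and rejects if there is none. This gives
(ii). At most $2^{Rn}|\cC'|2^{h(p')n}=2^{(R+h(p)+o(1))n}$ values of $y'$ are accepted, and $R+h(p)<1$. This gives (iii).

It remains to find $a$ efficiently when it exists. Let $e_i$ be the distance from the $i$-th $\ell$-bit piece of $y'$ to $c_{\beta_i}+D$, so that
$\sum_ie_i\le p'n$. By exhaustive search, decode each piece to a nearest set $c_\beta+D$, and let $f_i\le e_i$ be the distance found. Draw $\theta$
uniformly from $[0,\delta\ell/2]$, and erase the symbols with $f_i>\theta$. Charge $1$ for an erasure and $2$ for a wrong symbol that is not erased. A
correct symbol has expected charge at most $2f_i/(\delta\ell)\le2e_i/(\delta\ell)$. A wrong symbol has $e_i+f_i\ge\delta\ell$, and so its expected charge is
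\[
\max\{1,\ 2-2f_i/(\delta\ell)\}\le2e_i/(\delta\ell)\,.
\]
By \eqref{eq:distance}, some $\theta$ has total charge less than $(1-R_2)n'$. For that $\theta$, Reed--Solomon decoding from errors and erasures returns
$a$. We try all $O(\ell)$ integer thresholds and check the distance condition for each candidate.
\end{proof}

Finally, consider a polynomial-time language model with a vocabulary $V$ of size $\poly(n)$, whose responses are padded to $n$ tokens. Undetectability
now means that the watermarked and the original model are indistinguishable under adaptive prompting \cite{CGZ}, and soundness is \eqref{eq:sound} for
$y\in V^n$. Given a prompt and a response, let $p_i$ be the model's distribution for the $i$-th token given the earlier ones. We measure the randomness of
the response by
\[
\alpha=\frac1n\sum_{i=1}^n\bigl(1-\|p_i\|_2^2\bigr)\,.
\]

\begin{theorem}\label{thm:llm}
Under Assumption \ref{ass} there is an undetectable and sound watermark for such models, whose detector uses neither the model nor the prompt, with the
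following property. For any prompt of length $\poly(n)$ chosen independently of the key, except with negligible probability, every text that differs from the
response in at most $(\alpha/4-o(1))n$ positions is flagged.
\end{theorem}

\begin{proof}
We use the embedding of Christ and Gunn \cite{CG}, after hashing tokens to bits. Add to the key $K$ independent uniform functions
$\varphi_1,\dots,\varphi_n:V\to\bits$. Flag $y\in V^n$ if $\varphi(y)=(\varphi_i(y_i))_{i\le n}$ lies in $A_K$. Soundness follows from property b.

To generate a response, draw $x\sim\cD_K$. At step $i$, let $q_i=p_i(\varphi_i^{-1}(1))$ and $\lambda_i=\min(q_i,1-q_i)$. Draw a bit $\xi_i$ that equals $1$
with probability $q_i+(2x_i-1)\lambda_i$, and draw $y_i$ from $p_i$ conditioned on $\varphi_i(y_i)=\xi_i$. If $x$ were uniform, then for every $\varphi$ the
response would have exactly the law of the model. So undetectability follows from property d.

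Suppose again that $x$ is uniform. Then $(\varphi_i,x_i)$ is independent of the first $i-1$ steps. Conditionally on those steps, $q_i$ has mean $1/2$ and
variance $\|p_i\|_2^2/4$, and so
\[
\PP(\varphi_i(y_i)=x_i)=\frac12+\EE\lambda_i\ge\frac12+\EE\,q_i(1-q_i)=\frac12+\frac{1-\|p_i\|_2^2}{4}\,.
\]
By Azuma's inequality, $d(\varphi(y),x)\le(1/2-\alpha/4)n+n^{2/3}$ except with negligible probability. Given $x$, this experiment can be run and the inequality
checked in polynomial time without $K$. By property d, the same bound therefore holds for $x\sim\cD_K$. Changing a token changes at most one bit of $\varphi(y)$,
so property c completes the proof.
\end{proof}

In general the radius in Theorem \ref{thm:llm} cannot be improved by more than a factor of $4$. Take a model with independent tokens, and let $y^*$ be its most
likely response. A sample from the model is at expected distance $\sum_i(1-\|p_i\|_\infty)\le\alpha n$ from $y^*$. By Hoeffding's inequality and undetectability, a
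watermarked response is then within distance $(\alpha+o(1))n$ of $y^*$ with high probability, whereas a sound detector almost never flags $y^*$.

\end{document}
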